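\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Maximum memory capacity of strongly diluted Hebbian networks with
dynamic synapses: facilitation raises it from $2/\pi$ to $1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Presynaptic short-term plasticity has been found to lower the
zero-temperature storage capacity of Hebbian networks or, at best, to leave it
at its static value. We show that in sparsely connected networks it can exceed
that value, and we determine by how much. We consider $N$ binary neurons at
zero temperature with an adjustable threshold. Each has about $K$ random,
asymmetric inputs, $1\ll K\ll N$, and $\alpha K$ unbiased random patterns are
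stored. The limit $N\to\infty$ is taken before that of long times. With static
synapses, a nonzero overlap with a pattern persists for $\alpha<2/\pi$. We
prove that no presynaptic dynamics with bounded efficacy and fading memory
retains an overlap at $\alpha\ge1$, and that synapses which are only weakened
by past spikes never improve on static ones. In contrast, Tsodyks--Markram
synapses with facilitation, arbitrary time constants and a small enough release
probability store more patterns than static ones at any prescribed retrieval
quality. Moreover, at every load $2/\pi<\alpha<1$, a slowly facilitating
synapse without depression, tuned to the load and started at its working point,
retains a small nonzero overlap from every cue. The maximum capacity for a
nonzero overlap is therefore exactly $1$.
\end{abstract}

\section{Introduction and model}

An attractor network keeps its memories in synaptic weights which are fixed
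during recall (Hopfield, 1982). Cortical synapses, however, change their
efficacy from one spike to the next, through depression and facilitation
(Abbott et al., 1997; Markram et al., 1998). It is natural to ask whether these
processes can let a network recall more patterns than it could with the same
weights and static synapses.

So far the answer has been negative. In fully connected networks, depression
lowers the capacity, or leaves it unchanged if the threshold is compensated and
there is no noise (Bibitchkov et al., 2002; Torres et al., 2002; Matsumoto et
al., 2007; Otsubo et al., 2011). Mejias and Torres (2009), whose work is the
basis of this one, added facilitation. They found that a balance of the two
mechanisms restores the static value $0.138$ (Amit et al., 1985) and does not
surpass it. Facilitation also widens the range of temperatures at which recall
is possible (Mejias et al., 2012). Recall above the static capacity has been
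reported for a different mechanism, in which the weights follow both pre- and
postsynaptic activity and trap a transient state (Del Gaudio et al., 2025).
These studies rely on simulations and on nonrigorous mean-field theories.

The ceiling found by Mejias and Torres has a simple origin. At a fixed point
each neuron fires always or never, so a dynamic synapse acts as a constant
factor. In the asymmetrically diluted network of Derrida et al.\ (1987), by
contrast, neurons keep changing state during recall, even without noise. The
recent history of a neuron then tells how reliable its next spike is. Here we
place the synapses of Mejias and Torres in this network and prove that
facilitation makes use of that information. It raises the capacity from $2/\pi$
to $1$ pattern per connection, and no presynaptic mechanism with fading memory
goes further. The proofs follow the whole time-dependent mean-field dynamics,
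with no assumption that it becomes stationary.

Several ideas used here have antecedents. Meilijson and Ruppin (1993) improved
the first steps of recall with neurons that use their history, and Lisman
(1997) argued that facilitation selects informative spikes. Chaotic recall in
diluted networks of analog neurons was studied by Tirozzi and Tsodyks (1991)
and Pereira-Obilinovic et al.\ (2023). The load $1$ is the one suggested by
linear stability for such neurons, and it is also the predicted capacity under
\emph{symmetric} dilution (Watkin and Sherrington, 1991). Our upper bound adapts
the comparison with Bayesian estimation that Celentano et al.\ (2020) used for
iterative algorithms.

The network has $N$ neurons with states $s_i\in\{0,1\}$, and we write
$\sigma_i=2s_i-1$. It stores $M$ patterns of independent fair signs
$\epsilon_i^\mu$ in the weights
\begin{equation}
\omega_{ij}=\frac{\chi_{ij}}{K}\sum_{\mu=1}^M\epsilon_i^\mu\epsilon_j^\mu .
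\end{equation}
Here $\chi_{ii}=0$, and the $\chi_{ij}$ are independent Bernoulli variables of
mean $K/N$, one for each ordered pair $i\ne j$. As $N\to\infty$ we assume that
$K\to\infty$, $K/N\to0$ and $M/K\to\alpha>0$. The updating is parallel and
noiseless:
\begin{equation}\label{dyn}
s_i(t+1)=1\iff\sum_j\omega_{ij}\,a_j(t)s_j(t)>\vartheta\sum_j\omega_{ij}.
\end{equation}
Mejias and Torres take $\vartheta=1/2$. We allow any $\vartheta>0$, which
amounts to leaving the absolute strength of the synapses free.

The efficacy $a_j(t)\ge0$ is a function of $s_j(0),\dots,s_j(t-1)$, the same
for all $j$ and $N$. We call a synapse \emph{admissible} if its efficacy is
uniformly bounded and has fading memory. The latter means that the largest
change in $a(t)$ caused by altering spikes before time $t-L$ tends to zero as
$L\to\infty$, uniformly in $t$. The main example is the Tsodyks--Markram (TM)
synapse (Tsodyks et al., 1998), with $a=xF$, $F=u/U$ and
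\begin{align}
x(t+1)&=x(t)+\frac{1-x(t)}{\tau_{rec}}-u(t)x(t)s(t),\label{x}\\
u(t+1)&=u(t)+\frac{U-u(t)}{\tau_{fac}}+U(1-u(t))s(t).\label{u}
\end{align}
The release probability at rest is $U\in(0,1)$. Each time constant is either
finite and larger than $1$, or zero. The value zero means that the mechanism is
absent ($x\equiv1$ or $u\equiv U$). All synapses start from common values
$x(0)\in[0,1]$ and $u(0)\in[U,1]$. These intervals are invariant and each map
is a uniform contraction in its own variable, so TM synapses are admissible.

The cue is a noisy copy of the first pattern. Independently for each $i$,
$\sigma_i(0)=\epsilon_i^1$ with probability $(1+m_0)/2$, where $0<m_0\le1$. We
show below that, for each $t$, the overlap
$N^{-1}\sum_i\epsilon_i^1\sigma_i(t)$ has a deterministic limit $m_t$. For a
class of synapses and a level $m\in(0,1)$, let $\alpha_c(m)$ be the supremum of
the loads at which some synapse of the class, some threshold and some cue give
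$\liminf_t m_t\ge m$. The \emph{maximum capacity} of the class is
$\alpha_c=\sup_m\alpha_c(m)$.

\section{Mean-field analysis}

Put $\psi(\kappa)=\operatorname{erf}(\kappa/\sqrt2)$ and
$g=\psi'(0)=\sqrt{2/\pi}$. The network reduces to one effective neuron,
\begin{equation}\label{eff}
\sigma_t=2s_t-1=\sgn(\epsilon\kappa_t+Z_t),\qquad
v_t=\frac{a_ts_t}{\vartheta}-1,\qquad V_t=\E v_t^2 .
\end{equation}
Here $\epsilon$ is a fair sign and $a_t$ is the efficacy produced by
$s_0,\dots,s_{t-1}$. The centered Gaussian process $Z$ is independent of
$\epsilon$ and has unit variances and correlations $\rho_{t,k}$. One starts
from $\kappa_0=\psi^{-1}(m_0)\in(0,\infty]$ and $\rho_{0,t}=0$ for $t>0$, and
sets
\begin{equation}\label{mf}
\kappa_{t+1}=\frac{\E[\epsilon v_t]}{\sqrt{\alpha V_t}},\qquad
\rho_{t+1,k+1}=\frac{\E[v_tv_k]}{\sqrt{V_tV_k}},\qquad
m_t=\E[\epsilon\sigma_t]=\psi(\kappa_t).
\end{equation}
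The symmetry $(\epsilon,Z)\to(-\epsilon,-Z)$ will be used often. It shows that
\emph{a product of an odd number of the signs
$\epsilon,\sigma_0,\sigma_1,\dots$ has mean zero}. In particular
$\PP(s_t=0)=1/2$, so $V_t\ge1/2$ and (\ref{mf}) is well defined. Also
$|\kappa_t|\le\alpha^{-1/2}$ for $t\ge1$.

Equations of this kind are standard for static synapses (Derrida et al., 1987;
Coolen, 2001). We derive them for the whole range $1\ll K\ll N$ by factorizing
the probability of a trajectory over neurons, in the spirit of Ben Arous and
Guionnet (1995) and Moynot and Samuelides (2002).

\begin{proposition}\label{limit}
For an admissible synapse and each fixed $t$, the empirical law of
$(\epsilon_i^1,\sigma_i(0),\dots,\sigma_i(t))$ converges in probability to the
law of $(\epsilon,\sigma_0,\dots,\sigma_t)$.
\end{proposition}

\begin{proof}
Write $\epsilon_i=\epsilon_i^1$ and $v_j=a_js_j/\vartheta-1$. Then
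$\sigma_i(k+1)$ is the sign of $h_i(k)=\sum_j\omega_{ij}v_j(k)$, with
$\sgn0=-1$. Let $\Xi$ be the $N\times(M-1)$ matrix of the other patterns. For
$i\ne j$ put $W_{ij}=(\Xi\Xi^\top)_{ij}$ and $Y_{ij}=W_{ij}^2/(M-1)-1$, and
give both matrices a zero diagonal. Divide the neurons into four groups $I$
according to $(\epsilon_i,\sigma_i(0))$. With probability tending to one,
\begin{equation}\label{pat}
\|\Xi\|^2\le CN,\quad\|Y\|=o(N),\quad\sum_{i,j}W_{ij}^4=o(K^3N^2),\quad
\|\Xi^\top\mathbf 1_I\|=o(N).
\end{equation}
The first bound is the estimate $\|\Xi\|\le C(\sqrt N+\sqrt M)$ for random sign
matrices (Vershynin, 2018, Theorem 4.4.5). The others follow from Markov's
inequality. Indeed $\E[Y_{12}Y_{23}Y_{34}Y_{41}]=O(M^{-2})$ and
$\E Y_{12}^4=O(1)$, so $\E\operatorname{tr}Y^4=o(N^4)$. Moreover
$\E W_{ij}^4\le3M^2$ and $\E\|\Xi^\top\mathbf 1_I\|^2\le MN$. We condition on
the patterns and the cue.

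We prove the claim by induction on $t$, together with the statement
$\|\Xi^\top v(k)\|=o(N)$ for $k\le t$. Both hold at $t=0$. Consider a candidate
trajectory of the network up to time $t+1$. Call it typical if it satisfies
both statements up to time $t$, with a tolerance that tends to zero slowly
enough for the true trajectory to be typical with probability tending to one.

Compute the fields $h_i(k)$, $k\le t$, from the candidate. Let $p_i$ be the
probability that their signs reproduce the candidate's values
$\sigma_i(1),\dots,\sigma_i(t+1)$. The rows of $\chi$ are independent, so the
candidate is the true trajectory with probability $\prod_ip_i$.

For a fixed candidate, $(h_i(k))_{k\le t}$ is a sum of independent vectors,
with means and covariances
\[
\frac1N\sum_{j\ne i}(\epsilon_i\epsilon_j+W_{ij})v_j(k),\qquad
\frac{1-K/N}{KN}\sum_{j\ne i}(\epsilon_i\epsilon_j+W_{ij})^2v_j(k)v_j(k').
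\]
For typical candidates, (\ref{pat}) gives $\|Wv(k)\|/N=o(\sqrt N)$. It also
gives $\|Yf\|/N=o(\sqrt N)$ for all vectors $f$ with bounded entries. Hence,
for all but $o(N)$ neurons, the means are $\epsilon_i\E[\epsilon v_k]+o(1)$ and
the covariances are $\alpha\E[v_kv_{k'}]+o(1)$. The sum of the fourth moments,
at most $CK^{-3}N^{-1}\sum_j(1+W_{ij}^4)$, is also $o(1)$ for all but $o(N)$
neurons. These estimates are uniform over typical candidates.

The limiting variances are positive. By Lyapunov's central limit theorem,
$p_i=\hat p_i+o(1)$ for these neurons, where $\hat p_i$ is the probability of
the same signs under (\ref{eff}), given $\epsilon=\epsilon_i$. For fixed
$\delta\in(0,1)$ it follows that
\[
\prod_ip_i\le\delta^{-o(N)}\prod_i(\hat p_i+\delta)
=e^{o(N)}(1+2^{t+1}\delta)^N\prod_i\tilde p_i ,
\]
where $\tilde p_i=(\hat p_i+\delta)/(1+2^{t+1}\delta)$ is again a probability
law.

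Fix $\zeta>0$ and take $\delta$ small compared with $\zeta$. Under
$\prod_i\tilde p_i$ the neurons are independent, and the mean of $v(t+1)$ is
constant on each group. By Hoeffding's inequality, the empirical law up to time
$t+1$ is off by more than $\zeta$ with probability at most
$Ce^{-c_0\zeta^2N}$. The same inequality, applied on a $1/2$-net of the unit
sphere of $\mathbb R^{M-1}$, bounds the probability of
$\|\Xi^\top v(t+1)\|>\zeta N$ by $5^Me^{-c_0\zeta^2N}$. The constant $c_0>0$
does not depend on $\delta$. Choosing $2^{t+1}\delta<c_0\zeta^2/2$ completes
the induction.
\end{proof}

For static synapses with $\vartheta=1/2$ one has $v_t=\sigma_t$, and
(\ref{mf}) becomes $m_{t+1}=\psi(m_t/\sqrt\alpha)$. Since $\psi$ is concave on
$[0,\infty)$, this gives the known capacity
\begin{equation}
\alpha_{st}(m)=\bigl(m/\psi^{-1}(m)\bigr)^2,
\end{equation}
which increases to $2/\pi$ as $m\to0$. For dynamic synapses the overlap is
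coupled to all the correlations. We control them with two facts about Gaussian
signs.

\begin{lemma}\label{two}
Let $Z,Z'$ be jointly Gaussian and standard, with correlation $\rho$. Put
$\varsigma=\sgn(\kappa+Z)$ and $\varsigma'=\sgn(\kappa'+Z')$.
\begin{itemize}
\item[(i)] $|\E\varsigma\varsigma'-\psi(\kappa)\psi(\kappa')|
\le\frac2\pi\arcsin|\rho|$.
\item[(ii)] If $|\kappa|\le\bar\kappa$, then $\PP(\varsigma=\varsigma')$ and
$\PP(\varsigma\ne\varsigma')$ are both at least $c_0\sqrt{1-\rho^2}$, where
$c_0>0$ depends only on $\bar\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative of $\E\varsigma\varsigma'$ in $\rho$ is four times the joint
density at $(-\kappa,-\kappa')$. It is thus at most $2/(\pi\sqrt{1-\rho^2})$,
which gives (i).

For (ii), let $\beta=\sqrt{1-\rho^2}>0$ and let $\Phi$ be the normal
distribution function. We have
$\PP(\varsigma'=1\mid Z)=\Phi((\kappa'+\rho Z)/\beta)$. On the interval
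$|\kappa+Z|<\beta$, the argument stays within $1$ of its value at the midpoint.
One value of $\varsigma'$ therefore has conditional probability at least
$\Phi(-1)$ throughout the interval. The two halves of the interval give
opposite values of $\varsigma$, and each has probability at least
$\beta\Phi'(\bar\kappa+1)$.
\end{proof}

\begin{lemma}\label{many}
Let $Z_1,\dots,Z_n$ be jointly Gaussian and standard, with
$|\rho_{j,k}|\le w^2$ for $j\ne k$. Let $\bar\kappa=\max_j|\kappa_j|\le w$ and
$f_n=\E\prod_j\sgn(\kappa_j+Z_j)$. Then, with absolute constants,
\begin{align*}
f_2&=g^2(\kappa_1\kappa_2+\rho_{1,2})+O(w^4),\\
f_3&=g^3(\kappa_1\kappa_2\kappa_3+\kappa_1\rho_{2,3}+\kappa_2\rho_{1,3}
+\kappa_3\rho_{1,2})+O(w^4),\\
|f_n|&\le C(nw)^4\quad(n\ge4),\qquad
|f_n|\le Cn^3w^2\bar\kappa\quad(n\ge3\text{ odd}).
\end{align*}
For odd $n$, the bound $|f_n|\le n\bar\kappa$ holds whatever the correlations.
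\end{lemma}

\begin{proof}
The function $f_n$ is $g$-Lipschitz in each $\kappa_j$, and for odd $n$ it
vanishes at $\kappa=0$. This proves the last claim. Together with $|f_n|\le1$,
it also proves the others when $nw>1/4$.

Suppose that $nw\le1/4$, and write the covariance matrix as $I+R$. Let
$f(z,z')$ be the same Gaussian integral with mean $z\kappa$ and covariance
$I+z'R$. Take complex $|z|\le(2n\bar\kappa)^{-1}$ and $|z'|\le(2nw)^{-2}$. Then
$\|z\kappa\|\le1/2$, and the moduli of the eigenvalues of $z'R$ sum to at most
$1/4$. On diagonalizing $R$, one sees that the complex Gaussian density has
$L^1$ norm bounded by an absolute constant. Thus $f$ is holomorphic and
bounded, and the coefficient of $z^pz'^q$ is at most
$C(2n\bar\kappa)^p(2nw)^{2q}$.

By the heat equation, this coefficient is
\[
\frac1{p!\,q!}\Bigl(\sum_j\kappa_j\partial_j\Bigr)^p
\Bigl(\sum_{j<k}\rho_{j,k}\partial_j\partial_k\Bigr)^q
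\prod_j\psi(y_j)\Big|_{y=0}.
\]
Since $\psi$ is odd, it vanishes unless $p+2q\ge n$ and $p\equiv n\pmod 2$. The
terms with $p+2q=n$ are those displayed for $n=2,3$. Summing the bounds on the
remaining coefficients at $z=z'=1$ proves the claims.
\end{proof}

\section{Results}

We begin with the limit that applies to all synapses. Define
$G(\gamma)=\E\tanh^2(\gamma+\sqrt\gamma Z)$ for a standard normal $Z$. This is
the mean square of the conditional expectation of a fair sign seen in Gaussian
noise at signal-to-noise ratio $\gamma$. It is continuous and nondecreasing.
With $X=\sqrt\gamma Z$, a change of measure gives, for $\gamma>0$,
\[
G(\gamma)=e^{-\gamma/2}\,\E[\tanh X\sinh X]
<e^{-\gamma/2}\,\E[X\sinh X]=\gamma .
\]

\begin{theorem}\label{upper}
For any admissible synapse, threshold and cue, $\limsup_t|m_t|\ge m>0$ implies
\[
\alpha\le\max_{\gamma\ge\psi^{-1}(m)^2}\frac{G(\gamma)}{\gamma}<1 .
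\]
In particular, $m_t\to0$ whenever $\alpha\ge1$.
\end{theorem}

\begin{proof}
Let $J$ be a finite interval of positive times. Consider the observations
$X_k=\epsilon\kappa_k+Z_k+\sqrt\eta Z_k'$, $k\in J$, where $\eta>0$ and the
$Z'_k$ are new independent standard normal variables. Their signal-to-noise
ratio is $\gamma(J,\eta)=\kappa_J^\top(\rho_J+\eta I)^{-1}\kappa_J$. Every
function $\tilde f$ of them therefore satisfies
\begin{equation}\label{bayes}
|\E[\epsilon\tilde f]|\le\sqrt{G(\gamma(J,\eta))}\,\|\tilde f\|_2 .
\end{equation}
On the other hand, (\ref{mf}) gives
\begin{equation}\label{var}
\alpha\gamma(J,\eta)=\sup_{e\ne0}
\frac{\E[\epsilon f_e]^2}{\|f_e\|_2^2+\eta\|e\|^2},\qquad
f_e=\sum_{k\in J}e_k\frac{v_{k-1}}{\sqrt{V_{k-1}}}.
\end{equation}
Hence $\Gamma=\sup_{n,\eta}\limsup_t\gamma([t+1,t+n],\eta)$ is at most
$1/\alpha$.

Fix $n$, $\eta$ and $\delta>0$. Let $J=[t+1,t+n]$ and $J'=[t-L,t+n]$, and
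observe $X$ on $J'$ with noise variance $\eta'$. Recompute $v_{k-1}$, $k\in J$,
using the signs of these observations and no spikes before $J'$. Each sign is
changed with probability $O(\sqrt{\eta'})$. By fading memory and $V\ge1/2$, we
can choose $L$ and then $\eta'$, independently of $t$, so that the recomputed
function $\tilde f_e$ satisfies $\|f_e-\tilde f_e\|_2\le\delta\|e\|$. Now
(\ref{bayes}) and (\ref{var}) give
\[
\sqrt{\alpha\gamma(J,\eta)}\le\sqrt{G(\gamma(J',\eta'))}+2\delta/\sqrt\eta .
\]
Letting $t\to\infty$ and then $\delta\to0$, we obtain
$\alpha\Gamma\le G(\Gamma)$. Finally, the case $n=1$, $\eta\to0$ shows that
$\Gamma\ge\limsup_t\kappa_t^2\ge\psi^{-1}(m)^2$.
\end{proof}

Depression cannot enter the range between $2/\pi$ and $1$. Call a synapse
\emph{depressing} if its efficacy is a nonincreasing function of each past
spike. Static synapses are of this type. So are TM synapses with $\tau_{fac}=0$
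and $U+1/\tau_{rec}\le1$, the condition under which the discrete map (\ref{x})
is nondecreasing in $x$.

\begin{theorem}\label{dep}
For any admissible depressing synapse, threshold and cue,
$\liminf_tm_t\ge m>0$ implies $\alpha\le\alpha_{st}(m)$.
\end{theorem}

\begin{proof}
Let $\kappa_*=\liminf_t\kappa_t>0$, and let $t\to\infty$ along a sequence on
which $\kappa_t\to\kappa_*$. We first compare the conditional efficacies
$\bar a_\pm=\E[a_t\mid s_t=1,\epsilon=\pm1]$.

Under the two conditions, $Z_t$ becomes a normal variable $Z^\pm$ conditioned
to exceed $\mp\kappa_t$. The quantile coupling gives
$0\le Z^--Z^+\le2\kappa_t$. The second inequality holds because $Z^++\kappa_t$
dominates $Z^--\kappa_t$ in likelihood ratio. Write
$Z_k=\rho_{k,t}Z_t+Z'_k$ with $Z'$ independent of $Z_t$, and use the same $Z'$
in both cases. The two values $X_k^\pm$ of $\epsilon\kappa_k+Z_k$ then satisfy
\[
X_k^+-X_k^-=2\kappa_k-\rho_{k,t}(Z^--Z^+)\ge2(\kappa_k-\kappa_t)\ge-o(1)
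\]
for $t-L\le k<t$ and any fixed $L$. The conditioning events have probabilities
bounded away from zero, so $X_k^-$ has a bounded density. Thus $s_k^+\ge s_k^-$
for all these $k$ with probability $1-o(1)$. Monotonicity and fading memory now
give $\bar a_+\le\bar a_-+o(1)$.

Put $y=a_ts_t$. Since $\PP(s_t=1,\epsilon=\pm1)=(1\pm m_t)/4$,
\[
\E[\epsilon y]-m_t\E y=\tfrac14(1-m_t^2)(\bar a_+-\bar a_-)\le o(1).
\]
As $y$ vanishes with probability at least $1/2$, we have
$(\E y)^2\le\operatorname{Var}y\le\vartheta^2V_t$. So (\ref{mf}) gives
$\sqrt\alpha\,\kappa_{t+1}\le m_t+o(1)$, and in the limit
$\sqrt\alpha\le\psi(\kappa_*)/\kappa_*\le m/\psi^{-1}(m)$.
\end{proof}

Facilitation has the opposite effect. This is seen most easily at low release
probability, which is typical of facilitating synapses (Markram et al., 1998).
The next result allows depression and needs no tuning of the time constants.

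\begin{theorem}\label{gain}
Let $\tau_{fac}>1$ and $m\in(0,1)$. There is $\Delta=\Delta(\tau_{fac},m)>0$
with the following property. For every $\tau_{rec}$ and every cue $m_0>0$, TM
synapses with sufficiently small $U$, started at $x=1$, $u=U$ and with
$\vartheta=(1+\tau_{fac})/2$, give $\liminf_tm_t\ge m$ at all loads
$\alpha\le(1+\Delta)\alpha_{st}(m)$.
\end{theorem}

\begin{proof}
Write $\tau=\tau_{fac}$, $\alpha_0=\alpha_{st}(m)$ and
$F_t^0=1+\sum_{k=1}^t(1-1/\tau)^{k-1}s_{t-k}$. Equations (\ref{x}) and
(\ref{u}) give
\[
1\le F_t\le F_t^0\le1+\tau,\quad F_t^0-F_t\le U\tau(1+\tau),\quad
1-x_t\le U(1+\tau)\tau_{rec}.
\]
Thus $v_t=2F_t^0s_t/(1+\tau)-1+O(U)$, uniformly in time. By symmetry,
$\E[\epsilon s_ts_k]=(m_t+m_k)/4$ whatever the correlations. Hence
\begin{equation}\label{sig}
\E[\epsilon v_t]=\frac1{1+\tau}\Bigl(m_t+\sum_{k=1}^t(1-1/\tau)^{k-1}
\frac{m_t+m_{t-k}}2\Bigr)+O(U).
\end{equation}
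The coefficients of the overlaps sum to at least $1-(1-1/\tau)^t$, so the
signal is essentially that of static synapses.

The crosstalk is smaller. Let $\phi_t=\PP(s_t\ne s_{t-1})$. The event
$s_t=1$, $s_{t-1}=0$ has probability $\phi_t/2$, and on it
$1\le F_t^0\le\tau$. Therefore
\begin{equation}\label{noise}
V_t\le1-\frac{2\tau}{(1+\tau)^2}\,\phi_t+O(U).
\end{equation}

We show next that the network cannot freeze. Take $U$ so small that
$x_t\ge1/2$ and $V_t\le2$. With $v'$ an independent copy of $v$,
\begin{align*}
V_tV_{t-1}(1-\rho_{t+1,t}^2)&=\tfrac12\E(v_tv'_{t-1}-v_{t-1}v_t')^2\\
&\ge\PP(s_t=s_{t-1}=0)\,\E(v_t-v_{t-1})^2
\ge\frac{\phi_t(1-\phi_t)}{2(1+\tau)^2}.
\end{align*}
Suppose that $\alpha\ge\alpha_0/2$, so that $|\kappa_t|\le\sqrt{2/\alpha_0}$
for $t\ge1$. Lemma \ref{two}(ii) and $\rho_{0,1}=0$ give
\[
\phi_1(1-\phi_1)\ge c_1,\qquad
\phi_{t+1}(1-\phi_{t+1})\ge c_1\sqrt{\phi_t(1-\phi_t)},
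\]
where $c_1\in(0,1)$ depends only on $\tau$ and $m$. Hence $\phi_t\ge c_1^2$ for
all $t\ge1$. Set $\Delta=2\tau c_1^2/(3(1+\tau)^2)$. For small $U$ and
$\alpha\le(1+\Delta)\alpha_0$, (\ref{noise}) yields
\begin{equation}\label{load}
\alpha V_t\le(1-\Delta)\alpha_0\qquad(t\ge1).
\end{equation}
This also holds for $\alpha<\alpha_0/2$, because $V_t\le1+O(U)$.

Choose $t_0$ with $(1-1/\tau)^{t_0}\le\Delta/4$. By (\ref{sig}) and
$\alpha V_t\le4\alpha_0$, there is $\underline m\in(0,m]$ such that
$m_t\ge\underline m$ for $t\le t_0$, for all small $U$ and all the loads
considered. Reduce $U$ until the error in (\ref{sig}) is at most
$\Delta\underline m/4$. If $t\ge t_0$ and all overlaps up to time $t$ are at
least $\underline m$, then (\ref{sig}) and (\ref{load}) give
$m_{t+1}\ge\psi(\underline m/\sqrt{\alpha_0})\ge\underline m$. So
$z=\liminf_tm_t\ge\underline m$. The same two relations give
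$z\ge\psi(z/\sqrt{\alpha_0})$, which forces $z\ge m$.
\end{proof}

Our main result is that facilitation reaches the limit of Theorem \ref{upper}.
The choice of parameters comes from the following heuristic. A slow synapse
transmits fast fluctuations as a static one would, but it amplifies slow
changes of the firing rate by a factor $\Lambda>1$. In one passage through the
network, a weak signal is then multiplied by $g\Lambda/\sqrt\alpha$ and slow
crosstalk by $g\Lambda$. The signal should grow and the slow crosstalk should
die out if $\sqrt\alpha<g\Lambda<1$, which can be arranged at any load below
$1$.

\begin{theorem}\label{main}
Let $2/\pi<\alpha<1$. There are $b\in(0,1)$ and $m_*>0$ such that, for all
sufficiently large $\tau_{fac}$, TM synapses with
\[
\tau_{rec}=0,\qquad U=\frac{2b}{(1-b)\tau_{fac}},\qquad
u(0)=u_*:=b\Bigl(1+\frac2{\tau_{fac}}\Bigr),\qquad\vartheta=\frac{u_*}{2U}
\]
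give $\liminf_tm_t\ge m_*$ for every cue $m_0\in(0,1]$.
\end{theorem}

The working point $u_*$ is the fixed point of (\ref{u}) when $s$ is replaced by
its mean $1/2$.

\begin{proof}
We choose a small $r>0$, then a large integer $t_1$, and finally a small
$\nu=1/((1-b)\tau_{fac})$. Constants $C$ and $O(\cdot)$ depend only on
$\alpha$. Terms $o(1)$ vanish as $\nu\to0$ with $r$ and $t_1$ fixed, uniformly
in time and in the cue, so they can be made smaller than $r^5$. Set
\[
\Lambda=(1+r^4)\frac{\sqrt\alpha}{g},\qquad b=2-\Lambda,\qquad
\lambda=g^2\Lambda^2,\qquad B=\frac4{1-\alpha}.
\]
For small $r$ we have $\lambda\le(1+\alpha)/2$. Hence $\lambda(1+B)\le B-1$ and
$1/2<b<2-\sqrt\alpha/g<1$.

\medskip\noindent\emph{Step 1: expansion and monotonicity.}
Let $d_t=u_t/u_*-1$, so that $d_0=0$ and $|d_t|\le1$. Equations (\ref{u}) and
(\ref{eff}) become
\begin{equation}\label{d}
d_{t+1}=(1-\nu)d_t+\nu\sigma_t(c-bd_t),\qquad
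v_t=\sigma_t+(1+\sigma_t)d_t,
\end{equation}
where $c=b(1-u_*)/u_*$. Note that $\Lambda-o(1)\le1+c\le\Lambda$. Let $T_n$ be
the sum of the first $n$ of a sequence of independent geometric variables on
$\{1,2,\dots\}$ with mean $1/\nu$. Denote their average by
$\langle\cdot\rangle$. Iterating (\ref{d}), with $\sigma_k=0$ for $k<0$, gives
\begin{equation}\label{series}
d_t=c\sum_{n\ge1}(-b)^{n-1}\langle\sigma_{t-T_1}\cdots\sigma_{t-T_n}\rangle .
\end{equation}
Thus $v_t$ is a combination of products of signs at distinct times, with no
constant term. The products of degree $n$ have total weight $O(b^n)$, so bounds
that are polynomial in $n$ can be summed.

Each $T_n$ takes any given value with probability at most $\nu$. We may
therefore discard, at a cost $o(1)$, the terms in which some $t-T_n$ lies in
$[0,2t_1]$. In the expansions of $d_j^2$ and of $v_jv_k$, $j\ne k$, we may
likewise discard the terms with a repeated time.

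For small $\nu$, the right side of (\ref{u}) is nondecreasing in $u$ and $s$.
So $v_t$ is a nondecreasing function of the variables $\epsilon\kappa_j+Z_j$.
With the law of $Z$ held fixed,
\begin{equation}\label{mono}
\E[\epsilon v_t]=\tfrac12\E[v_t(Z+\kappa)-v_t(Z-\kappa)]
\quad\text{is nondecreasing in each }\kappa_j .
\end{equation}
If $\kappa_0,\dots,\kappa_t$ are positive, replacing all but the last by zero
gives $\E[\epsilon v_t]\ge U\psi(\kappa_t)$. Hence $\kappa_t>0$ for all $t$.

In Steps 2--4 we prove by induction on $t\ge t_1$ that
\begin{equation}\label{H}
\kappa_j\le r,\qquad-r^{5/2}\le\rho_{j,k}\le Br^2\qquad
(j,k\in[t_1,t],\ k\ne j).
\end{equation}

\medskip\noindent\emph{Step 2: the initial transient.}
For $k\le2t_1$ we have $v_k=\sigma_k+o(1)$. Thus
$m_{k+1}\le g\kappa_{k+1}=(g/\sqrt\alpha)m_k+o(1)$, and $m_k$ decays
geometrically up to $o(1)$.

For $k<j\le2t_1$ we have $\rho_{k+1,j+1}=\E\sigma_k\sigma_j+o(1)$. Lemma
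\ref{two}(ii) gives
$1-|\rho_{k+1,j+1}|\ge c_0\sqrt{1-|\rho_{k,j}|}-o(1)$. Since $\rho_{0,j}=0$,
these correlations stay below some $\rho_*(\alpha)<1$ in absolute value. Lemma
\ref{two}(i) then gives
\[
|\rho_{k+1,j+1}|\le\lambda_*|\rho_{k,j}|+m_k+o(1),\qquad
\lambda_*=\frac{2\arcsin\rho_*}{\pi\rho_*}<1.
\]
For large $t_1$ we conclude that $\kappa_{t_1}\le r^3$ and
$|\rho_{t_1,j}|\le r^3$ for $t_1<j\le2t_1$. In particular, (\ref{H}) holds at
$t=t_1$.

\medskip\noindent\emph{Step 3: the correlations stay small.}
Assume (\ref{H}) up to time $t$, and put
\[
D_j=\E[\epsilon d_j],\quad\bar d_j=\E d_j,\quad
P_j=\E[d_j\sigma_j],\quad R_j=\E[\epsilon d_j\sigma_j].
\]
Equations (\ref{mf}) and (\ref{d}) give the exact relations
\begin{gather}
D_{j+1}-D_j=\nu(cm_j-D_j-bR_j),\qquad
\bar d_{j+1}-\bar d_j=-\nu(\bar d_j+bP_j),\label{slow}\\
\sqrt{\alpha V_j}\,\kappa_{j+1}=m_j+D_j+R_j,\label{fast}\\
V_j=1+2(\bar d_j+P_j)+2\E[d_j^2(1+\sigma_j)].\label{V}
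\end{gather}
Apply Lemma \ref{many} with $w=\sqrt B\,r$ to (\ref{series}), and use the sign
symmetry. Up to $O(r^4)$, $P_j$ is a positive combination of terms $f_2$, and
$R_j$ is a negative combination of terms $f_3$. For $t_1\le j\le t$ this yields
\begin{equation}\label{signs}
-Cr^{5/2}\le P_j\le Cr^2,\qquad-Cr^3\le R_j\le Cr^{7/2},\qquad
\E d_j^2\le Cr^2 .
\end{equation}
As $d_{t_1}=o(1)$, it follows from (\ref{slow})--(\ref{V}) that $D_j$ and
$\kappa_{j+1}$ are $O(r)$, and that $\bar d_j$ and $V_j-1$ are $O(r^2)$.

Let $\pi_j(\cdot)\ge0$ be the coefficients of the retained terms of degree one
in $v_j$. They sum to at most $\Lambda$. For distinct $j,k\in[t_1,t]$, Lemma
\ref{many} gives
\begin{equation}\label{cov}
\E[v_jv_k]=g^2\sum_{j'\ne k'}\pi_j(j')\pi_k(k')
(\kappa_{j'}\kappa_{k'}+\rho_{j',k'})+O(w^4)+o(1).
\end{equation}
Dividing by $\sqrt{V_jV_k}$, we obtain
\[
-\lambda r^{5/2}-Cr^4\le\rho_{j+1,k+1}\le\lambda(1+B)r^2+Cr^4 .
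\]
This extends the bounds on the correlations to time $t+1$, except for the pair
$(t_1,t+1)$.

If $t+1\le2t_1$, that pair is covered by Step 2. Otherwise define
\[
\varrho_k=\max\{|\rho_{k,j}|:t_1+k\le j\le t+1-t_1+k\},\qquad0\le k\le t_1,
\]
so that $\varrho_0=0$. Suppose that $k<t_1$ and $\varrho_k\le30r$. For $j$ in
the above range, expand $v_j$ in $\E[v_kv_j]=\E[\sigma_kv_j]+o(1)$. Terms of
even degree contribute zero. By Lemma \ref{two}(i), those of degree one
contribute at most $\Lambda(\frac2\pi\arcsin\varrho_k+rm_k)$ in absolute value.

For a term of odd degree $n\ge3$, condition on $\epsilon$ and on $Z_k=z$. After
standardization, the other variables have means $O(r(1+|z|))$ and correlations
$O(r^2)$. By Lemma \ref{many} and integration over $z$, the term is
$O(n^3r^3)$. Since $2\Lambda/\pi<g<0.8$, we get
\[
\varrho_{k+1}\le0.9\varrho_k+2rm_k+Cr^3 .
\]
This preserves $\varrho_k\le30r$. By the decay of $m_k$, it gives
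$\varrho_{t_1}\le Cr^3\le r^{5/2}$ for large $t_1$, as required.

\medskip\noindent\emph{Step 4: the signal saturates.}
Put $A=1/(\sqrt\alpha-g)$. By (\ref{fast}),
$\sqrt\alpha\,\kappa_{j+1}=g\kappa_j+D_j+O(r^3)$, while $D_{j+1}-D_j=o(1)$. So
$\kappa_j-AD_j$ is multiplied by $g/\sqrt\alpha<1$ at each step, up to
$O(r^3)$. Therefore
\begin{equation}\label{slave}
\kappa_j=AD_j+O(r^3)\qquad(t_1\le j\le t+1).
\end{equation}
Combining (\ref{slow}) and (\ref{fast}) gives
\[
(D_{j+1}-D_j)/\nu=(1+c)m_j-\sqrt{\alpha V_j}\,\kappa_{j+1}+(1-b)R_j .
\]
Here $(1+c)m_j=\sqrt\alpha(\kappa_j-\kappa_j^3/6)+O(r^5)$ by the choice of
$\Lambda$, and $\sqrt{V_j}\ge1+\bar d_j+P_j-Cr^4$ by (\ref{V}). Introduce
\[
\mathcal L_j=D_j+\sqrt\alpha\Bigl(\nu\kappa_j-\frac r2\bar d_j\Bigr).
\]
Using (\ref{slow}) for $\bar d$ and the one-sided bounds (\ref{signs}), we find
\begin{align*}
\frac{\mathcal L_{j+1}-\mathcal L_j}{\nu\sqrt\alpha}
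&\le-\frac{\kappa_j^3}6+\Bigl(\frac r2-\kappa_{j+1}\Bigr)(\bar d_j+P_j)
-\frac r2(1-b)P_j+Cr^{7/2}\\
&\le-\frac{\kappa_j^3}6+Cr^2\Bigl|\kappa_{j+1}-\frac r2\Bigr|+Cr^{7/2}.
\end{align*}
By (\ref{slave}), both $\kappa_j$ and $\kappa_{j+1}$ equal
$A\mathcal L_j+O(r^3)$. If $A\mathcal L_j$ lies in $[r/2-r^2,r/2]$, the last
line is therefore $-r^3/48+O(r^{7/2})<0$. Since $\mathcal L_{t_1}$ and all
increments of $\mathcal L$ are $o(1)$, $A\mathcal L_j$ cannot cross $r/2$.
Hence $\kappa_{t+1}\le r/2+Cr^3\le r$, and (\ref{H}) holds for all times.

\medskip\noindent\emph{Step 5: the signal does not die out.}
Let $\theta=(1-b)/2$. Then
$\langle e^{\theta\nu T_n}\rangle\le(1-\theta)^{-n}$ and $b/(1-\theta)<1$. We
can thus choose an integer $\ell=O(\nu^{-1}\log(1/r))$ such that
\begin{equation}\label{tail}
\sum_{n\ge1}nb^n\,\PP(T_n>\ell)\le r^5 .
\end{equation}
Suppose that $\kappa_j\le r^{5/2}$ on an interval $[t',t]$ with $t'\ge t_1$,
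and that all correlations between distinct times in it are at most $q\le Br^2$
in absolute value. For $j,k\in[t'+\ell,t]$, the terms of $v_jv_k$ that reach
before $t'$ have weight $O(r^5)$. Apply (\ref{cov}) to the others, with
$w^2=r^5+q$. For small $r$ this gives
\[
|\rho_{j+1,k+1}|\le\frac{3+\alpha}4\,q+Cr^5 .
\]
Repeat this $O(\log(1/r))$ times. We obtain
$\ell'=O(\nu^{-1}\log^2(1/r))$, $\ell'\ge\ell$, with the following property: if
$t\ge t_1+\ell'$ and $\kappa_j\le r^{5/2}$ on $[t-\ell',t]$, then all
correlations in $[t-\ell,t]$ are $O(r^5)$. In that case (\ref{V}),
(\ref{series}) and (\ref{tail}) also give $V_t=1+O(r^5)$.

Still in that case, let $\underline\kappa=\min_{t-\ell\le j\le t}\kappa_j$. By
(\ref{mono}), we can only decrease $\E[\epsilon v_t]$ if we replace $\kappa_j$
by $\underline\kappa$ on $[t-\ell,t]$ and by zero before. Make this replacement
and expand $v_t$, now discarding nothing. Terms of even degree contribute zero.
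By Lemma \ref{many}, a term of odd degree $n\ge3$ within $[t-\ell,t]$ is
$O(n^3r^5\underline\kappa)$. An odd term that reaches outside this interval is
at most $n\underline\kappa$ in absolute value, so by (\ref{tail}) all such
terms together are $O(r^5\underline\kappa)$. The remaining terms have degree
one and give $\psi(\underline\kappa)(1+c\,\PP(T_1\le\ell))$. Hence
$\E[\epsilon v_t]\ge(g\Lambda-Cr^5)\underline\kappa$, and
$\kappa_{t+1}\ge(1+r^4/2)\underline\kappa$.

In the opposite case, $\kappa_j>r^{5/2}$ for some $j\in[t-\ell',t]$. Since
$cgA=1+O(r^4)$, (\ref{slow}) and (\ref{slave}) show that $D$ changes by
$O(\nu r^3)$ per step. By (\ref{slave}) again,
$|\kappa_{t+1}-\kappa_j|=O(r^3\log^2(1/r))$, so $\kappa_{t+1}\ge r^{5/2}/2$.

In both cases, for all $t\ge t_1+\ell'$,
\[
\kappa_{t+1}\ge\min\Bigl\{\frac{r^{5/2}}2,\
\Bigl(1+\frac{r^4}2\Bigr)\min_{t-\ell\le j\le t}\kappa_j\Bigr\}.
\]
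All $\kappa_t$ are positive, so this first gives $\inf_t\kappa_t>0$. Taking
lower limits then gives $\liminf_t\kappa_t\ge r^{5/2}/2$. The theorem holds
with $m_*=\psi(r^{5/2}/2)$.
\end{proof}

Theorems \ref{upper}, \ref{dep} and \ref{main} determine the maximum capacity:
\[
\alpha_c=
\begin{cases}
2/\pi&\text{for static synapses and for admissible depressing synapses},\\
1&\text{for TM synapses and for all admissible synapses}.
\end{cases}
\]
As $\alpha\to1$, the parameters in the proof of Theorem \ref{main} satisfy
$b\to2-\sqrt{\pi/2}$, so that $U\tau_{fac}$ tends to about $5.9$.

\section{Discussion}

We have shown that static synapses do not set the maximum capacity of a diluted
Hebbian network. Two properties of facilitation are responsible. At low release
probability it weakens the spikes of neurons that have recently been silent.
These spikes contribute more to the crosstalk than to the signal, as
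(\ref{sig}) and (\ref{noise}) show. When facilitation is slow, it also
amplifies a persistent signal relative to fast fluctuations. This recovers the
factor $2/\pi$ that is lost when a weak input is reduced to a binary output.
Both effects need neurons that keep changing state, which is why they do not
appear in the fixed-point analysis of Mejias and Torres (2009).

The size of the gain depends on the quality demanded of recall. The overlap
guaranteed by Theorem \ref{main} is small, and by Theorem \ref{upper} any
lasting overlap must vanish as $\alpha\to1$. The same happens with static
synapses as $\alpha\to2/\pi$. For the criterion $m\ge0.75$ used by Mejias and
Torres, the static capacity of the diluted network is $0.425$. Theorem
\ref{gain} shows that facilitation exceeds it, while the bound of Theorem
\ref{upper} is numerically about $0.48$. We have not determined the exact
optimum at a fixed $m>0$.

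Other questions remain open. Theorem \ref{main} uses synapses without
depression that are tuned to the load and start at their working point. We do
not know whether the capacity $1$ can be approached when depression is
substantial. The theorems concern the limit $N\to\infty$ followed by
$t\to\infty$, and they give no lifetime for a memory in a finite network. They
also make no claim about the fully connected network, where reciprocal
connections feed the activity of a neuron back to it.

Within the diluted model, Theorem \ref{upper} holds for any deterministic
presynaptic mechanism with bounded efficacy and fading memory, however many
variables or time scales it has. A more detailed description of this kind
therefore cannot raise the maximum capacity further. The single facilitation
variable of the Tsodyks--Markram model is already enough to reach it.

\end{document}
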